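\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,algorithmic}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sh}{sh}

\begin{document}
\title{An Almost-Linear Time Preconditioner for Gaussian Gabor Dictionaries and Polynomial Least Squares in the Complex Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order methods for $\ell_1$-analysis are preconditioned by matrices $WDW^*+\rho I$, where $W$ is the dictionary and the positive diagonal matrix $D$ spans many orders of magnitude. For Gabor dictionaries, solving with this preconditioner has been an obstacle to using it. We show that for a Gaussian window and $l$ atoms it takes $l^{1+o(1)}\log(1/\varepsilon)$ arithmetic operations. This follows from a more general theorem: weighted polynomial least squares of any degree, at $l$ nodes anywhere in the complex plane, can be solved within the same bound. The algorithm is deterministic. Its cost depends only doubly logarithmically on the weights and polylogarithmically on the separation of the nodes.
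\end{abstract}

\section{Introduction}
A signal $x\in\mathbb{R}^n$ whose coefficients $W^*x$ in a redundant dictionary $W\in\mathbb{C}^{n\times l}$ decay quickly can be estimated from measurements $b\approx Ax$ by solving
\begin{equation}\label{prob}
\mbox{minimize}\ \ c\|W^*x\|_1+\tfrac12\|Ax-b\|_2^2 ,
\end{equation}
see \cite{cenr}. Dassios, Fountoulakis and Gondzio \cite{dfg} smooth the $\ell_1$-norm with a parameter $\mu$ and apply the primal-dual Newton Conjugate Gradients (pdNCG) method of \cite{cgm}. Their preconditioner is the Newton matrix with $\rho I$ in place of $A^\intercal A$. For real $W$ it has the form
\begin{equation}\label{N}
N=WDW^*+\rho I,\qquad D\ \mbox{diagonal and positive},
\end{equation}
and the largest weights have order $c/\mu$. For complex $W$ each weight becomes a $2\times2$ block, a case to which we return in Subsection \ref{sec:pd}.

Systems with the preconditioner must be solved at every inner iteration. For Gabor frames, Subsection 5.1 of \cite{dfg} finds no structure to exploit and falls back on Conjugate Gradients (CG). In the radar experiment reported there, preconditioned CG (PCG) then takes far fewer iterations than plain CG, but more time.

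We show that the Gaussian window has enough structure to invert \eqref{N} in almost-linear time. Its Gabor coefficients are weighted values of a single polynomial. This leads to the classical problem
\begin{equation}\label{ls}
\mbox{minimize}\ \ \|Vx-h\|_2,\qquad V_{it}:=w_iz_i^{\,t},\quad 1\le i\le l,\quad 0\le t<n\le l,
\end{equation}
with nodes $z_i\in\mathbb{C}$ that fill a two-dimensional region.

\subsection{Applications and existing methods}
Matrices $WDW^*$ are called Gabor multipliers \cite{fn}. They also have to be inverted in reweighted least squares and in consistent Wiener filtering \cite{lv}. Problem \eqref{ls} is the basic problem of discrete polynomial approximation, and it contains rational approximation with prescribed poles.

If $l=n$, then \eqref{ls} is interpolation and takes $\Oh(l\log^2l)$ operations \cite{pan}. Displacement methods also handle consistent rectangular systems \cite{kn}. For least squares, nearly linear algorithms are known when the nodes lie on a line or a circle, where the normal equations have Hankel or Toeplitz structure \cite{pan,web}.

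For general nodes that structure is lost. Orthogonalization costs $\Oh(ln^2)$ \cite{bnt}. CG with fast products terminates after $\Oh(ln\log^2l)$ operations. Sketching \cite{asw} reduces the number of rows, but leaves a problem with $n$ columns. Hierarchical least squares solvers cost $\Oh(l+n^{3/2})$ for planar point sets \cite{hg}. Factorizations based on strong admissibility reach linear cost under assumptions on the ranks of their Schur complements \cite{mhdy}. We know of no earlier almost-linear bound for \eqref{N} or \eqref{ls} that allows general weights.

\subsection{Conditions on nodes and weights}
One parameter describes the data.

\begin{assumption}\label{ass}
A number $L\ge\log l$, larger than a suitable absolute constant, is given such that for all $i\ne j$
$$
\big|\log|z_i|\big|\le e^L,\qquad \big|\log|w_i|\big|\le e^L,\qquad |z_i-z_j|\ge e^{-L}|z_iz_j|^{1/2}.
$$
\end{assumption}

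Any distinct nonzero nodes and nonzero weights satisfy this for some $L$. If their real and imaginary parts are ratios of $k$-bit integers, then $L=\Oh(k+\log l)$ suffices. The choice $L=\Oh(\log l)$ already permits weights between $e^{-l}$ and $e^{l}$. Our bounds are stated in terms of
\begin{equation}\label{T}
\T(l,L):=l\,L^{C}\exp\big(C\sqrt{\log l\,\log L}\,\big),
\end{equation}
where $C$ is an absolute constant. Thus $\T(l,L)=l^{1+o(1)}$ whenever $L=l^{o(1)}$. We count exact arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.

\subsection{Contribution}
First, we construct an operator within a constant spectral factor of $(V^*V)^{-1}$ which is built and applied in $\T(l,L)$ operations (Theorem \ref{thm:main}). Second, we deduce the same for \eqref{N} with any sufficiently separated set of Gaussian atoms of a common width (Theorem \ref{thm:gabor}). No lattice structure or lower frame bound is needed. Corollary \ref{cor} transfers this to pdNCG.

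Several ingredients are known. Preconditioning by a basis of large volume appears in \cite{ad,sg}, and such bases are the approximate Fekete points of \cite{bos}. The splitting into well-separated blocks comes from the fast multipole method \cite{gr}. Carath\'eodory subsampling of least squares problems is described in \cite{psv}. Recursive Chebyshev preconditioning was developed for graph Laplacians, following Vaidya; see \cite{st}. The analyticity of Gaussian Gabor coefficients is the Bargmann transform; see \cite{abreu} for a finite-dimensional version.

Two steps are new. One is an exchange method that finds a suitable basis in almost-linear time, by moving many nodes at once. The other reduces the problem in that basis to a smaller problem of the same kind. Up to powers of $L$, the size drops by a factor $s$ at the price of $s$ iterations, which is just enough for recursion.

\subsection{Format of the paper and notation}
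Section \ref{sec:bases} rewrites \eqref{ls} in an interpolation basis, and Section \ref{sec:blocks} describes the block structure of the resulting matrix. Section \ref{sec:exchange} finds the basis. Section \ref{sec:prec} builds the preconditioner, and Section \ref{sec:gabor} treats Gabor dictionaries. One geometric lemma is proved in the Appendix.

Constants in $\Oh(\cdot)$ are absolute unless stated otherwise. The norm $\|\cdot\|$ is Euclidean or spectral, $\preceq$ is the semidefinite order, and $a_+:=\max\{a,0\}$. The complement of a set $\B$ is $\B^c$. For any matrix $X$ we put $M(X):=I+X^*X$.

\section{Reformulation by interpolation}\label{sec:bases}
We may assume $n<l$, since otherwise \eqref{ls} is interpolation. A \emph{basis} is a set $\B\subset\{1,\dots,l\}$ with $n$ elements. The corresponding rows of $V$ form an invertible matrix $V_\B$.

\subsection{The Lagrange matrix}
Let $K=K(\B):=V_{\B^c}V_\B^{-1}$, so that
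\begin{equation}\label{cong}
V^*V=V_\B^*\,M(K)\,V_\B .
\end{equation}
With $q(z):=\prod_{j\in\B}(z-z_j)$, the Lagrange formula gives, for $i\in\B^c$ and $j\in\B$,
\begin{equation}\label{K}
K_{ij}=\frac{a_ia_j}{z_i-z_j},\qquad a_i=w_iq(z_i),\qquad a_j=\frac1{w_jq'(z_j)} .
\end{equation}
Hence $K$ is a scaled Cauchy matrix in every basis. Conversely, any matrix $[a_ia_j/(z_i-z_j)]$ with distinct nodes and nonzero factors is a Lagrange matrix, because \eqref{K} can be solved for the weights.

We use the following standard consequences of fast multipoint evaluation and interpolation \cite[Chapter 3]{pan}. All values $q(z_i)$ and $q'(z_j)$ can be computed in $\Oh(l\log^2l)$ operations. The same bound holds for multiplying a vector by $V$, $V_\B^{-1}$, $K$ or their adjoints.

Introduce the cross ratio
$$
\chi(i,j;i',j'):=\frac{(z_i-z_{i'})(z_{j'}-z_j)}{(z_i-z_{j'})(z_{i'}-z_j)} .
$$
Direct substitution and Cauchy's determinant formula give, respectively,
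\begin{align}
K_{ij}\big(1-\chi(i,j;i',j')\big)&=K_{ij'}K_{i'j}/K_{i'j'},\label{two}\\
\big|\det[K_{i_pj_{p'}}]_{p,p'=1}^k\big|&=\prod_{p}|K_{i_pj_p}|\prod_{p<p'}|\chi(i_p,j_p;i_{p'},j_{p'})| .\label{cauchy}
\end{align}

\subsection{Volume of a basis}
Let $\vol\B:=|\det V_\B|$. For another basis $\B'$, the ratio $\vol\B'/\vol\B$ is the modulus of the minor of $K(\B)$ with rows $\B'\setminus\B$ and columns $\B\setminus\B'$.

Denote by $\varphi(X)\ge0$ the logarithm of the largest modulus of a minor of $X$, where the empty minor equals one. For $\lambda\ge0$ define
\begin{equation}\label{Phi}
\Phi_\lambda(\B):=\varphi\big(e^{-\lambda}K(\B)\big)=\max_{\B'}\Big\{\log\frac{\vol\B'}{\vol\B}-\lambda|\B'\setminus\B|\Big\}.
\end{equation}
This is the best possible gain in log-volume when each exchanged node costs $\lambda$.

Under Assumption \ref{ass} we have $|\log|z_i-z_j||\le2e^L$. The Vandermonde determinant formula then gives $|\log\vol\B|\le le^L+l^2e^L$. So every basis satisfies
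\begin{equation}\label{start}
\Phi_0(\B)\le e^{4L}.
\end{equation}
The bound on the weights will be used only to supply one starting basis with this property.

\section{Block structure}\label{sec:blocks}
By \eqref{cauchy}, two simultaneous exchanges interact through their cross ratio. The next lemma, proved in the Appendix, sorts all possible exchanges into a few families within which the interactions are controlled.

\begin{lemma}\label{lem:layers}
There are integers $H=\Oh(L^2)$ and $R=\Oh(L)$, depending only on $L$, with the following property. In $lL^{\Oh(1)}$ operations the pairs $(i,j)$, $i\ne j$, can be partitioned into product sets, called blocks, and the blocks into at most $H$ layers. Each layer has a number $\omega\ge1$, and the following hold.
\begin{itemize}
\item[(a)] Within a layer, the first factors of the blocks are pairwise disjoint, and so are the second factors. In one common ordering of the nodes, all factors of all blocks are intervals.
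\item[(b)] If $(i,j)$ and $(i',j')$ lie in the same block, then $|\chi(i,j;i',j')|\le e^{-\omega}$. If also $i\ne i'$ and $j\ne j'$, then $|\chi(i,j;i',j')|\ge e^{-R\omega}$.
\item[(c)] If they lie in different blocks $\beta,\beta'$ of one layer, then $|\log|\chi(i,j;i',j')||\le\epsilon_{\beta\beta'}$, where $\epsilon_{\beta\beta'}=\epsilon_{\beta'\beta}$ and $\sum_{\beta'\ne\beta}\epsilon_{\beta\beta'}\le1$.
\end{itemize}
\end{lemma}

Given a basis, a block $\beta$ meets $\B^c\times\B$ in a set $\I_\beta\times\J_\beta$. We discard the empty ones and write $K_\beta$ for the corresponding submatrix of $K$.

Fix a reference entry $(i',j')$ of $K_\beta$. Put $\alpha_i:=\log|K_{ij'}|$ for $i\in\I_\beta$ and $\alpha_j:=\log|K_{i'j}/K_{i'j'}|$ for $j\in\J_\beta$. Since $|\chi|\le1/e$, identity \eqref{two} yields
\begin{equation}\label{alpha}
\big|\log|K_{ij}|-\alpha_i-\alpha_j\big|\le\tfrac12\qquad\mbox{on }\I_\beta\times\J_\beta .
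\end{equation}
We call the block \emph{bad} if $\max_i\alpha_i+\max_j\alpha_j>9/2$. A bad block has an entry of modulus greater than $e^4$. In every other block all entries have modulus at most $e^5$.

The blockwise analogue of $\Phi_\lambda$ is $\Psi_\lambda(\B):=\sum_\beta\varphi(e^{-\lambda}K_\beta)$.

\begin{lemma}\label{lem:sub}
For every basis and every $\lambda\ge0$ we have $\Phi_{\lambda+L}(\B)\le\Psi_\lambda(\B)$.
\end{lemma}
\begin{proof}
Expand a minor of order $k$ of $e^{-\lambda}K$ as a sum over bijections from its rows to its columns. Put two bijections in the same class if, in every block, they use the same set of rows and the same set of columns. Blocks are product sets, so the sum over one class is, up to sign, a product of one minor from each $e^{-\lambda}K_\beta$. Its modulus is at most $\exp\Psi_\lambda(\B)$. There are at most $k!\le e^{kL}$ classes.
\end{proof}

\section{An exchange method}\label{sec:exchange}
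Exchanging one node at a time is too slow, since every exchange alters all factors in \eqref{K}. We therefore exchange nodes throughout a whole layer before recomputing them.

\subsection{One step}
Let $P:=(R+1)H=\Oh(L^3)$.

\begin{lemma}\label{lem:step}
Given $\B$ and $\lambda\ge0$, a basis $\B'=\mathrm{Exchange}(\B,\lambda)$ can be found in $lL^{\Oh(1)}$ operations such that $k:=|\B'\setminus\B|$ and $G:=\log(\vol\B'/\vol\B)-\lambda k$ satisfy
$$
G\ge k\qquad\mbox{and}\qquad G\ge\Psi_{\lambda+3}(\B)/P .
$$
\end{lemma}
\begin{proof}
In each block, list the rows $i_1,i_2,\dots$ and the columns $j_1,j_2,\dots$ in order of decreasing $\alpha$. For $p\le\min\{|\I_\beta|,|\J_\beta|\}$ set $\gamma_p:=\alpha_{i_p}+\alpha_{j_p}-\lambda-2$, and define
$$
G_\beta:=\sum_p\big(\gamma_p-(R+1)\omega(p-1)\big)_+ .
$$
Let $k_\beta$ be the number of positive terms. They come first, because $\gamma_p$ is nonincreasing.

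By \eqref{cauchy}, \eqref{alpha} and Lemma \ref{lem:layers}(b), the log-modulus of a minor of order $k'$ of $e^{-\lambda-3}K_\beta$ is at most $\sum_{p\le k'}(\gamma_p-\omega(p-1))$. Split the indices into consecutive runs of length $R+1$. Every term in the $p$th run is at most $\gamma_p-(R+1)\omega(p-1)$. Hence
$$
\varphi(e^{-\lambda-3}K_\beta)\le(R+1)G_\beta .
$$
Choose the layer with the largest sum of the $G_\beta$. This sum is at least $\Psi_{\lambda+3}(\B)/P$.

In every block of that layer, replace $j_1,\dots,j_{k_\beta}$ by $i_1,\dots,i_{k_\beta}$. By Lemma \ref{lem:layers}(a) the result is a basis $\B'$, and $k=\sum k_\beta$. From \eqref{cauchy}, \eqref{alpha} and Lemma \ref{lem:layers}(b),(c),
$$
G\ge\sum_\beta\Big[\sum_{p\le k_\beta}\big(\gamma_p+\tfrac32\big)-R\omega\binom{k_\beta}2\Big]-\sum_{\beta<\beta'}\epsilon_{\beta\beta'}k_\beta k_{\beta'} .
$$
The last sum is at most $\frac12\sum_\beta k_\beta^2=\sum_\beta\big[\binom{k_\beta}2+\frac12k_\beta\big]$. Since $\omega\ge1$, we obtain $G\ge\sum_\beta(G_\beta+k_\beta)$, which proves both inequalities.

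The work consists of computing the factors in \eqref{K} and sorting lists of total length at most $Hl$.
\end{proof}

\subsection{Continuation}
A large volume does not by itself keep the entries of $K$ moderate: a few could remain exponentially large in $l$. We remove them by raising the price $\lambda$ slowly. Put
$$
\lambda_0:=L+3,\qquad \vartheta:=\lceil8L(P+\lambda_0)\rceil,\qquad \Lambda:=\vartheta\lambda_0+1=\Oh(L^5).
$$

\begin{lemma}\label{lem:cont}
Start from a basis satisfying \eqref{start} and apply $\mathrm{Exchange}$ with $\lambda=0,\lambda_0,\dots,(\vartheta-1)\lambda_0$ in turn. The volume never decreases, and the final basis satisfies $\max_{ij}|K_{ij}|\le e^\Lambda$.
\end{lemma}
\begin{proof}
Consider one step $\B\to\B'$ at price $\lambda$. The volume does not decrease, as $G\ge0$. Every basis $\B''$ has $|\B''\setminus\B'|\ge|\B''\setminus\B|-k$. Therefore \eqref{Phi} gives
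$$
\Phi_{\lambda'}(\B')\le\Phi_{\lambda'}(\B)-G+(\lambda'-\lambda)k\qquad\mbox{for all }\lambda'\ge0 .
$$
Taking $\lambda'=\lambda$, we get
$$
\Phi_{\lambda+\lambda_0}(\B')\le\Phi_\lambda(\B')\le\Phi_\lambda(\B)-G .
$$
Lemmas \ref{lem:sub} and \ref{lem:step} show that $\Phi_{\lambda+\lambda_0}(\B)\le PG$ and $k\le G$. Taking $\lambda'=\lambda+\lambda_0$, we therefore also get
$$
\Phi_{\lambda+\lambda_0}(\B')\le(P+\lambda_0)G .
$$
Elimination of $G$ yields
$$
\Big(1+\frac1{P+\lambda_0}\Big)\Phi_{\lambda+\lambda_0}(\B')\le\Phi_\lambda(\B).
$$
The $\vartheta$th power of the factor on the left is at least $e^{4L}$. Hence the final basis has $\Phi_{\vartheta\lambda_0}\le1$. Minors of order one give the claim.
\end{proof}

A minor of order $k$ is a sum of $k!\le e^{kL}$ products. Consequently
\begin{equation}\label{restart}
\max_{ij}|K_{ij}|\le e^\Lambda\quad\Longrightarrow\quad\Phi_0(\B)\le l(\Lambda+L)\le e^{4L}.
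\end{equation}
The complete method is given in Figure \ref{fig}.

\begin{figure}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $s\ge1$ and a basis $\B$ satisfying \eqref{start}.
\STATE For $p=0,1,\dots,\vartheta-1$, set $\B:=\mathrm{Exchange}(\B,p\lambda_0)$.
\STATE If at most $l/s$ blocks of $K(\B)$ are bad, return $\B$.
\STATE Otherwise set $\B:=\mathrm{Exchange}(\B,0)$ and go to Step 2.
\end{algorithmic}
\caption{Selection of the basis}\label{fig}
\end{figure}

\begin{theorem}\label{thm:basis}
The method in Figure \ref{fig} stops after $lsL^{\Oh(1)}$ operations. Its output has $\max_{ij}|K_{ij}|\le e^\Lambda$ and at most $l/s$ bad blocks.
\end{theorem}
\begin{proof}
The volume never decreases, so \eqref{start} persists and Lemma \ref{lem:cont} applies at every pass. By \eqref{restart}, after the first pass through Step 2 the log-volume can grow by at most $l(\Lambda+L)$.

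Each bad block contributes at least one to $\Psi_3$. By Lemma \ref{lem:step}, Step 4 therefore raises the log-volume by at least $l/(sP)$. It is executed at most $sP(\Lambda+L)$ times.
\end{proof}

\section{Preconditioning}\label{sec:prec}
We first explain the construction. In the basis of Theorem \ref{thm:basis}, a block with at most $s$ rows and columns has norm $\Oh(s)$ unless it is bad. Only about $l/s$ blocks are large or bad, and each of these has small numerical rank. After dividing $K$ by about $s$, only these blocks matter, and about $l/s$ rescaled rows and columns represent them. A rescaled submatrix of $K$ is again a Lagrange matrix, so the process can be repeated.

\begin{theorem}\label{thm:reduce}
Let $1\le s\le l$, let $K$ be as in Theorem \ref{thm:basis}, and set $\kappa:=3e^5Hs$. In $lL^{\Oh(1)}$ operations one can compute
\begin{itemize}
\item[-] a Lagrange matrix $K'$ on a subset of $\Oh(L^{16}l/s)$ nodes, with $\max_{ij}|K'_{ij}|\le e^\Lambda$;
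\item[-] matrices $Y$ and $\Pi$ which, like their adjoints, can be applied in $lL^{\Oh(1)}$ operations.
\end{itemize}
Whenever $\frac12M(K')^{-1}\preceq Z'\preceq\frac32M(K')^{-1}$, the matrix $Q:=I-YY^*+\Pi^*Z'\Pi$ satisfies
\begin{equation}\label{Q}
\tfrac1{18}M(K)^{-1}\preceq Q\preceq14\kappa^2M(K)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Splitting.} Call a block \emph{heavy} if it is bad or has more than $s$ rows or more than $s$ columns. Call it \emph{light} otherwise. By Lemma \ref{lem:layers}(a), at most $(H+1)l/s$ blocks are heavy.

Let $r:=\lceil\Lambda+L\rceil$. Define $\hat K$ to be zero on light blocks. On a heavy block with reference entry $(i',j')$, write $\chi=\chi(i,j;i',j')$ and set
$$
\hat K_{ij}:=K_{ij}(1-\chi^r)=\frac{K_{ij'}K_{i'j}}{K_{i'j'}}\sum_{p=0}^{r-1}\chi^p .
$$
The cross ratio is a function of $i$ times a function of $j$. So this formula writes the block of $\hat K$ as an explicit sum of $r$ matrices of rank at most one. The entries of $E:=K-\hat K$ have modulus at most $e^5$ on light blocks, and at most $e^{\Lambda-r}\le1/l$ on heavy ones.

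\emph{Groups.} Order the rows as in Lemma \ref{lem:layers}(a). Cut the list after every $s$th row, and at both ends of $\I_\beta$ for every heavy $\beta$. This gives $\Oh(Hl/s)$ intervals, called groups, each of length at most $s$.

A group $\Gamma$ meets at most one heavy block in each layer. Hence the restrictions to $\Gamma$ of all columns of $\hat K$ lie in the span of at most $Hr$ known vectors. Let the columns of $U_\Gamma$ be an orthonormal basis of that span, and let $U$ be block diagonal with blocks $U_\Gamma$. The same construction for $\hat K^*$ gives $Y$. Both have orthonormal columns, and
\begin{equation}\label{F}
\hat K/\kappa=UFY^*
\end{equation}
for some matrix $F$, which is never computed.

\emph{Subsampling.} For each group consider the equations
\begin{equation}\label{cara}
\sum_{i\in\Gamma}\nu_i=|\Gamma|,\qquad U_\Gamma^*\,\mathrm{diag}(\nu)\,U_\Gamma=I .
\end{equation}
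These are at most $m:=1+(Hr)^2$ real linear equations, with the nonnegative solution $\nu\equiv1$. While more than $m$ entries of $\nu$ are positive, choose $m+1$ of them and find a nonzero solution of the homogeneous system supported there. Move along it until one entry vanishes. Each removal costs $\Oh(m^3)$ operations. We end with $\nu\ge0$ having at most $m$ positive entries in each group.

Let $S$ have rows $\sqrt{\nu_i}\,e_i^\intercal$ for $\nu_i>0$, where $e_i$ is the $i$th coordinate vector. Let $T$ be the analogous matrix for the columns. By \eqref{cara}, $SU$ and $TY$ have orthonormal columns. Define
$$
K':=SKT^*/\kappa,\qquad\Pi:=TYY^* .
$$
Then $K'$ has the form \eqref{K}, on $\Oh(H^3r^2l/s)=\Oh(L^{16}l/s)$ nodes. Its entries are bounded by $e^\Lambda$, because $\nu_i\le s\le\kappa$.

\emph{The remainder.} We claim that
\begin{equation}\label{E}
\|E\|\le\kappa,\qquad\|SET^*\|\le\kappa .
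\end{equation}
An interval meets at most two groups without containing them. For a light block, \eqref{cara} therefore gives $\sum_{i\in\I_\beta}\nu_i\le3s$, and likewise for its columns. The corresponding block of $SET^*$ has Frobenius norm at most $3e^5s$. For a heavy block both sums are at most $l$, so the Frobenius norm is at most one.

Blocks of one layer share no rows or columns. Thus each layer has spectral norm at most $3e^5s$, and summing over layers bounds $\|SET^*\|$. The same argument with $\nu\equiv1$ bounds $\|E\|$.

\emph{Spectral comparison.} By \eqref{F}, the matrix $\hat K':=S\hat KT^*/\kappa$ equals $(SU)F(TY)^*$. Since $U$, $Y$, $SU$ and $TY$ all have orthonormal columns,
\begin{equation}\label{exact}
M(\hat K/\kappa)^{-1}=I-YY^*+YM(F)^{-1}Y^*=I-YY^*+\Pi^*M(\hat K')^{-1}\Pi .
\end{equation}
If $\|X-\hat X\|\le1$, then $\|Xv\|^2\le2\|\hat Xv\|^2+2\|v\|^2$ for all $v$. By symmetry, $\frac13M(\hat X)\preceq M(X)\preceq3M(\hat X)$. By \eqref{E} this applies to the pairs $(K',\hat K')$ and $(K/\kappa,\hat K/\kappa)$. Together with \eqref{exact} it gives
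$$
\tfrac1{18}M(K/\kappa)^{-1}\preceq Q\preceq\tfrac{27}2M(K/\kappa)^{-1}.
$$
Finally, $\kappa^{-2}M(K)\preceq M(K/\kappa)\preceq M(K)$, and \eqref{Q} follows.
\end{proof}

\subsection{Solving systems by recursion}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, a deterministic algorithm constructs in $\T(l,L)$ operations a Hermitian linear operator $Z$ with
\begin{equation}\label{Z}
\tfrac12(V^*V)^{-1}\preceq Z\preceq\tfrac32(V^*V)^{-1},
\end{equation}
which can be applied to a vector in $\T(l,L)$ operations. Consequently, if $x^\star$ solves \eqref{ls} and $0<\varepsilon<1$, a vector $x$ with $\|V(x-x^\star)\|\le\varepsilon\|Vx^\star\|$ is found in $\Oh(\T(l,L)\log(2/\varepsilon))$ operations.
\end{theorem}
\begin{proof}
Let $C_1L^{16}l/s$ be the size bound in Theorem \ref{thm:reduce}. Set
$$
\zeta:=\sqrt{\log l\,\log L},\qquad s:=\lceil C_1L^{16}e^\zeta\rceil .
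$$
We keep $s$ and $L$ fixed throughout the recursion. Each instance has a subset of the original nodes and a starting basis satisfying \eqref{start}.

If an instance has at most $s$ nodes, we invert $V^*V$ directly. Otherwise we apply Theorems \ref{thm:basis} and \ref{thm:reduce}, obtaining $\B$, $K$ and $K'$. By \eqref{K}, $K'$ is the Lagrange matrix of a weighted Vandermonde matrix $V'$ in a basis $\B'$. By \eqref{restart}, this basis satisfies \eqref{start}. Recursion gives an operator $Z_1$ satisfying \eqref{Z} for $V'$. By \eqref{cong}, we may use $Z':=V'_{\B'}Z_1(V'_{\B'})^*$ in Theorem \ref{thm:reduce}.

Write $M=M(K)$. By \eqref{Q}, the spectrum of $X:=M^{1/2}QM^{1/2}$ lies in $[1/18,14\kappa^2]$. A shifted Chebyshev polynomial provides a real polynomial $f$ of degree $\Oh(\kappa)$ with $|1-tf(t)|\le1/2$ on this interval. Define
$$
Z:=V_\B^{-1}\,f(QM)\,Q\,(V_\B^{-1})^* .
$$
Since $M^{1/2}f(QM)QM^{1/2}=Xf(X)$, this operator is Hermitian, and \eqref{cong} gives \eqref{Z}.

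It remains to count operations. The instance at depth $p$ has size
$$
l_p\le l\,(C_1L^{16}/s)^p\le le^{-p\zeta},
$$
so $p\le(\log l)/\zeta=\zeta/\log L$. There is one instance at each depth. The construction therefore costs $lsL^{\Oh(1)}+\Oh(s^3)$.

One application at depth $p$ costs $l_psL^{\Oh(1)}$ operations and makes $\Oh(\kappa)\le C_2L^2s$ calls to depth $p+1$. The total is at most
$$
\sum_{p\le\zeta/\log L}(C_2L^2s)^p\,l_p\,sL^{\Oh(1)}\le lsL^{\Oh(1)}\sum_{p\le\zeta/\log L}(C_1C_2L^{18})^p=lL^{\Oh(1)}e^{\Oh(\zeta)} .
$$
Both costs are bounded by \eqref{T}.

For the last claim, apply PCG from zero to $V^*Vx=V^*h$. The preconditioned matrix has condition number at most three.
\end{proof}

By \eqref{K} and \eqref{cong}, the theorem also covers the regularized normal matrices $I+K^*K$ of scaled Cauchy matrices.

\begin{remark}\rm
Positivity of the weights matters. Let $V$ have unit weights and, as nodes, the $(2n-1)$th roots of unity multiplied by the radii $p=1,\dots,n$. For diagonal $D$,
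$$
(V^*DV)_{t,t+k}=\sum_{p=1}^n p^{2t+k}\hat d_p(k),\qquad|k|<n,
$$
where $\hat d_p$ is the discrete Fourier transform of $D$ on the $p$th circle. Solve one transposed Vandermonde system for each $k\ge0$, and let $\hat d_p(-k)$ be the conjugate of $\hat d_p(k)$. In $\Oh(n^2\log^2n)$ operations this writes any Hermitian matrix as $V^*DV$ with $D$ real and $l<2n^2$. An exact almost-linear algorithm that ignored the signs of $D$ would thus solve dense Hermitian systems in $n^{2+o(1)}$ operations.
\end{remark}

\section{Gaussian Gabor dictionaries}\label{sec:gabor}
Let $1\le\sigma\le n\le l$, and let $c_W\in[1/l,1]$ be a normalizing constant. The dictionary with window width $\sigma$ and time-frequency points $(\tau_i,\xi_i)\in\mathbb{R}\times(\mathbb{R}/\mathbb{Z})$ is
\begin{equation}\label{W}
W_{ti}:=c_W\exp\Big(-\frac{(t-\tau_i)^2}{2\sigma^2}+2\pi\sqrt{-1}\,\xi_it\Big),\qquad0\le t<n,\quad1\le i\le l .
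\end{equation}
We assume that $|\tau_i|\le l^{C_0}$ and that any two points are at least $l^{-C_0}$ apart. Constants in this section may depend on $C_0$.

\subsection{Gabor multipliers}
The term $\rho I$ in \eqref{N} can be imitated by additional atoms. This reduces \eqref{N} to \eqref{ls}.

\begin{theorem}\label{thm:gabor}
Let $N=WDW^*+\rho I$, with $W$ as in \eqref{W} and $\rho\ge0$. Suppose that the diagonal entries of $D$, and $\rho$ if it is nonzero, lie in $[1/\Theta,\Theta]$, where $\Theta\ge3$. Then, for some $L=\Oh(\log l+\log\log\Theta)$, a Hermitian operator $Z_N$ with
$$
\tfrac16N^{-1}\preceq Z_N\preceq\tfrac92N^{-1}
$$
can be built and applied in $\Oh(\T(l,L))$ operations. Systems with $N$ are solved to relative error $\varepsilon$ in the energy norm in $\Oh(\T(l,L)\log(2/\varepsilon))$ operations.
\end{theorem}
\begin{proof}
Let $m:=\lceil8\sigma\rceil$. Form a second dictionary $W_0$ as in \eqref{W}, with normalizing constant $m^{-1/2}$, times $\tau\in\sigma\mathbb{Z}\cap[0,n)$ and frequencies $\xi_0+k/m$, $0\le k<m$. It has at most $18n$ atoms. Take $\xi_0$ to be the midpoint of the largest gap between the $\xi_i$ modulo $1/m$. Then each new point is at least $1/(2ml)$ away from each old one.

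Summation over the frequencies shows that $(W_0W_0^*)_{tt'}=0$ unless $m$ divides $t-t'$. In that case
$$
|(W_0W_0^*)_{tt'}|=e^{-(t-t')^2/(4\sigma^2)}\sum_\tau e^{-(\tau-(t+t')/2)^2/\sigma^2}.
$$
The sum is at most $1+\sqrt\pi$, and for $t=t'$ it is at least $1/e$. The off-diagonal entries of a row have total modulus at most $2(1+\sqrt\pi)\sum_{k\ge1}e^{-16k^2}<10^{-6}$. Gershgorin's theorem gives $\frac13I\preceq W_0W_0^*\preceq3I$. Hence $N_1:=WDW^*+\rho W_0W_0^*$ satisfies $\frac13N\preceq N_1\preceq3N$.

Expanding the square in \eqref{W}, we find
$$
\overline{W_{ti}}=c_We^{-\tau_i^2/(2\sigma^2)}\,z_i^{\,t}\,e^{-t^2/(2\sigma^2)},\qquad z_i:=\exp\big(\tau_i/\sigma^2-2\pi\sqrt{-1}\,\xi_i\big),
$$
and similarly for $W_0$. Thus $N_1=\Delta V^*V\Delta$, where $\Delta:=\mathrm{diag}(e^{-t^2/(2\sigma^2)})$ and $V$ is a weighted Vandermonde matrix with at most $19l$ rows. The atoms of $W_0$ are omitted if $\rho=0$.

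Here $|\log|z_i||\le l^{\Oh(1)}$ and $|\log|w_i||\le l^{\Oh(1)}+\log\Theta$. By \eqref{sh} in the Appendix, the relative separation of the nodes is at least $l^{-\Oh(1)}$. So Assumption \ref{ass} holds with the stated $L$. Take $Z_N:=\Delta^{-1}Z\Delta^{-1}$, with $Z$ from Theorem \ref{thm:main}. The same factorization gives products with $N$ in $\Oh(l\log^2l)$ operations, and PCG yields the last claim.
\end{proof}

In particular, the bound is $l\exp(\Oh(\sqrt{\log l\log\log l}))\log(2/\varepsilon)$ uniformly over all weights between $e^{-l}$ and $e^l$.

\begin{remark}\rm
Recovery guarantees for \eqref{prob} often require orthonormal rows. Let $\tilde W:=(WW^*)^{-1/2}W$ be the associated tight frame. Then
$$
(\tilde WD\tilde W^*+\rho I)^{-1}=\tilde WW^*\big(W(D+\rho I)W^*\big)^{-1}W\tilde W^* .
$$
So the theorem holds for $\tilde W$ too, with $\Oh(1)$ products with $\tilde W$ and $\tilde W^*$ per iteration.
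\end{remark}

\subsection{Consequence for pdNCG}\label{sec:pd}
Assume that $\rho>0$ and $\|W\|\le1$, and that the set of time-frequency points is invariant under $\xi\mapsto-\xi$. An iterate of pdNCG consists of $x\in\mathbb{R}^n$ and dual variables $g_i\in\mathbb{R}^2$ with $\|g_i\|\le1$. Write $W_i$ for the $i$th atom and put
$$
\Omega_i:=[\mathrm{Re}\,W_i,\ \mathrm{Im}\,W_i],\qquad y_i:=\Omega_i^\intercal x,\qquad d_i:=(\mu^2+\|y_i\|^2)^{-1/2}.
$$
The preconditioner of \cite{dfg} is
$$
\tilde N=c\sum_i\Omega_iX_i\Omega_i^\intercal+\rho I,\qquad X_i:=d_iI_2-\tfrac12d_i^2(g_iy_i^\intercal+y_ig_i^\intercal).
$$
The off-diagonal entries of $X_i$ are printed with the opposite sign in \cite{dfg}. We use only the eigenvalues of $X_i$, which are unaffected.

Let $N$ be \eqref{N} with $D:=c\,\mathrm{diag}(d_i)$. Conjugate atoms have equal weights, so $N=c\sum_id_i\Omega_i\Omega_i^\intercal+\rho I$ is real. Define
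$$
\theta:=\min\Big\{1,\ \min_i\max\Big\{1-d_i\|g_i\|\|y_i\|,\ \frac{\rho}{cd_i}\Big\}\Big\}.
$$

\begin{corollary}\label{cor}
We have $\frac\theta2N\preceq\tilde N\preceq2N$. Hence systems with $\tilde N$ are solved to relative error $\varepsilon$ in the energy norm in $\Oh(\theta^{-1/2}\T(l,L)\log(2/\varepsilon))$ operations, with $L$ as in Theorem \ref{thm:gabor}. Moreover:
\begin{itemize}
\item[(a)] Let $0<\delta\le1$. If every $i$ satisfies at least one of $\|y_i\|\le\mu/\delta$, $\|g_i\|\le1-\delta$ and $\|y_i\|\ge\delta$, then $\theta\ge\min\{\delta^2/4,\ \rho\delta/c\}$.
\item[(b)] At every iterate, $\theta\ge\min\{1,\ \frac12(\rho\mu/c)^{2/3}\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\eta_i:=d_i\|g_i\|\|y_i\|<1$. The eigenvalues of $X_i$ lie in $[d_i(1-\eta_i),\,2d_i]$. This gives $\tilde N\preceq2N$ and $\theta cd_iI_2\preceq cX_i+\rho I_2$. Since $\sum_i\Omega_i\Omega_i^\intercal\preceq I$, summation yields
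$$
\theta N\preceq c\sum_i\Omega_iX_i\Omega_i^\intercal+2\rho I\preceq2\tilde N .
$$
As $N$ is real, the real part of $Z_N$ obeys the same bounds as $Z_N$. PCG with this preconditioner gives the operation count.

Both (a) and (b) use $1-\eta_i\ge1-d_i\|y_i\|\ge\mu^2d_i^2/2$. The three cases of (a) give $1-\eta_i\ge\delta^2/4$, $1-\eta_i\ge\delta$ and $\rho/(cd_i)\ge\rho\delta/c$, respectively. For (b), the maximum in the definition of $\theta$ is at least $(\mu^2d_i^2/2)^{1/3}(\rho/(cd_i))^{2/3}$.
\end{proof}

Part (a) covers the two-scale regime which motivates the preconditioner in \cite{dfg}, where each coefficient is either of order $\mu$ or bounded away from zero. It also covers a neighbourhood, independent of $\mu$, of any strictly complementary primal-dual solution of \eqref{prob}. In both cases $\mu$ enters the cost only through $\log\log(1/\mu)$, although $\delta$ depends on the instance. The usual bound for an inner CG solve is $\Oh(\sqrt{1+c/(\rho\mu)})$ iterations per digit.

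\section{Conclusions}
Weighted polynomial least squares in the complex plane can be solved in an almost-linear number of operations, with no assumption that the nodes lie on a curve. As a result, Gaussian Gabor multipliers with positive weights can be inverted within the same bound. For this window, and in the regime of Corollary \ref{cor}(a), this supplies the fast preconditioner solve left open in \cite{dfg}.

The results are asymptotic and concern exact arithmetic. The powers of $L$ are large, and we have neither analyzed rounding errors nor implemented the method. The proof relies on Cauchy's determinant formula. It does not cover other windows, periodized atoms or unions of several window widths. Whether the factor $\theta^{-1/2}$ in Corollary \ref{cor} can be removed also remains open.

\appendix
\section{Construction of the layers}
We prove Lemma \ref{lem:layers}.

\emph{Logarithmic coordinates.} Regard $u_i:=\log z_i$ as points of the cylinder $\mathbb{C}/2\pi\sqrt{-1}\,\mathbb{Z}$. On the cylinder, $|u|$ denotes the modulus of a shortest representative. With $\sh u:=|2\sinh(u/2)|$ we have $|z_i-z_j|=|z_iz_j|^{1/2}\sh(u_i-u_j)$. Therefore
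\begin{equation}\label{chish}
|\chi(i,j;i',j')|=\frac{\sh(u_i-u_{i'})\,\sh(u_j-u_{j'})}{\sh(u_i-u_{j'})\,\sh(u_j-u_{i'})}.
\end{equation}
We shall use the bounds
\begin{equation}\label{sh}
\sinh(|u|/4)\le\sh u\le2\sinh(|u|/2).
\end{equation}
The upper bound follows from the power series. For the lower bound, note that $(\sh u)^2=4\sinh^2(\mathrm{Re}\,u/2)+4\sin^2(\mathrm{Im}\,u/2)$, where $|\mathrm{Im}\,u|\le\pi$. If $|\mathrm{Re}\,u|\ge|u|/2$, the first term suffices. Otherwise $|u|<4$, and $\sh u\ge2|u|/\pi\ge\sinh(|u|/4)$.

By Assumption \ref{ass} and \eqref{sh}, the distances between the points $u_i$ lie in $[e^{-L}/2,\ 2e^L+\pi]$.

\emph{Blocks.} For $h=2\pi2^k$, $k\in\mathbb{Z}$, a cell of side $h$ is the image in the cylinder of a half-open square of the grid $h\mathbb{Z}^2$. Its diameter is at most $2h$. Cells of one side partition the cylinder, and each lies in a parent cell of side $2h$.

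Call two cells of side $h$ \emph{far} if their distance is at least $32h$. Children of far cells are far. A block consists of all $(i,j)$ with $u_i\in\mathcal{C}$ and $u_j\in\mathcal{C}'$, where $\mathcal{C},\mathcal{C}'$ are far cells whose parents are not far. Every pair $i\ne j$ belongs to exactly one block, and in a block of side $h$
\begin{equation}\label{dist}
32h\le|u_i-u_j|\le72h .
\end{equation}
Thus only $\Oh(L)$ sides occur in nonempty blocks, and each cell has $\Oh(1)$ partners.

\emph{Layers.} Let $\mathcal{G}_h$ be the image of $h\mathbb{Z}^2$ in the cylinder. It acts simply transitively on the cells of side $h$. Let $m\ge512$ be a power of two, chosen below. The subgroup $\mathcal{G}_{mh}$ has index at most $m^2$ in $\mathcal{G}_h$.

Put two blocks of side $h$ in the same layer if their pairs of cells differ by a translation in $\mathcal{G}_{mh}$. There are $\Oh(m^2L)$ layers. Set $\omega:=1+h$. Different blocks of a layer have different first cells and different second cells. A depth-first ordering of the tree of cells makes every cell an interval. This proves (a).

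\emph{Pairs in one block.} By \eqref{chish}--\eqref{dist} and $\sinh8h\ge4\sinh2h\ge4e^h\sinh h$,
$$
|\chi|\le\Big(\frac{2\sinh h}{\sinh8h}\Big)^2\le\tfrac14e^{-2h}\le e^{-\omega}.
$$
If $i\ne i'$ and $j\ne j'$, each factor in the numerator of \eqref{chish} is at least $e^{-L}$. Each factor in the denominator is at most $e^{36h}$. So (b) holds with $R:=\lceil2L+72\rceil$.

\emph{Pairs in different blocks.} Let two blocks of a layer differ by $v\in\mathcal{G}_{mh}\setminus\{0\}$. A shortest representative of $v$ lies in $mh\mathbb{Z}^2\setminus\{0\}$, so $|v|\ge mh$.

By \eqref{chish}, $\log|\chi|$ is a mixed second difference of the function $\log\sh$. The Hessian of this function has norm $(\sh u)^{-2}\le16/|u|^2$. Integrate it along shortest paths from $u_j$ to $u_i$ and from $u_{j'}$ to $u_{i'}$. These paths have length at most $72h$ and are at least $|v|-146h\ge|v|/2$ apart. Hence
$$
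\big|\log|\chi|\big|\le\epsilon_{\beta\beta'}:=64\cdot72^2\,h^2/|v|^2 .
$$
For fixed $\beta$, different blocks $\beta'$ give different $v$, and $|v|/h\le e^{\Oh(L)}$. Therefore
$$
\sum_{\beta'\ne\beta}\epsilon_{\beta\beta'}\le\frac{\Oh(1)}{m^2}\sum_{p\in\mathbb{Z}^2,\ 0<|p|\le e^{\Oh(L)}}\frac1{|p|^2}=\Oh(L/m^2).
$$
A choice $m=\Oh(\sqrt L)$ makes this at most one. This proves (c) and gives $H=\Oh(L^2)$.

Finally, the cells containing a node are located by $\Oh(L)$ bisections. The nonempty blocks and their layers are then listed by sorting, in $lL^{\Oh(1)}$ operations. \hfill$\square$

\end{document}
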